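\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\vmu}{{\boldsymbol{\mu}}}
\newcommand{\vk}{{\boldsymbol{\kappa}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vzero}{\mathbf{0}}

\title{Generalization Guarantees for Two-Stage Multiple Kernel Learning\\ without Symmetrization or Contraction}
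\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kar's generalization bound for two-stage multiple kernel learning, with the same constants, and of the resulting oracle inequality. One leave-one-out comparison replaces the ghost sample, the random signs, the contraction inequality and the Rademacher complexity estimate.
\end{abstract}

\section{Introduction}
In the two-stage method of Kumar \emph{et al.} \cite{two-stage}, a kernel is learned first and a classifier is trained with it afterwards. The first stage receives Mercer kernels $K_1,\ldots,K_p$ on a domain $\X$ and returns $K_\vmu=\sum_j\mu_jK_j$ for some $\vmu\geq0$. We assume that $K_j\leq\kappa_j^2$ with $\kappa_j>0$, so that $|K_j|\leq\kappa_j^2$ by positive semidefiniteness, and we put $\vk=(\kappa_1^2,\ldots,\kappa_p^2)$.

The output is judged by the criterion of Balcan and Blum \cite{sim}. Fix a distribution $\D$ on $\X\times\{\pm1\}$. A kernel with feature map $\Phi$ is \emph{$(\epsilon,\gamma)$-kernel good} if its Hilbert space contains a vector $\vw$ of norm at most one\footnote{The papers \cite{kar,two-stage} write $\norm{\vw}=1$ and use $\gamma$ as a lower bound on the margin. Normalizing a nonzero $\vw$ gives a unit vector with the same loss at a margin of at least $\gamma$.} with
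\[
\E_{(\vx,y)\sim\D}\left[1-\frac{y\ip{\vw}{\Phi(\vx)}}{\gamma}\right]_+\leq\epsilon .
\]

A generalization bound for the first stage was left open in \cite{two-stage} and proved by Kar \cite[Theorem 4]{kar}. We reprove it as Theorem~\ref{thm:main}. We keep Kar's two routine reductions, bounded differences and averaging over pairings. What remains after them is a uniform bound for the hinge loss, which \cite{kar} obtains from the theory of Rademacher averages. We obtain it from Lemma~\ref{lem:max}, whose proof deletes one sample and invokes no other result.

\section{Learning a Kernel from Pairs}
Two labeled points $(\vx,y)$ and $(\vx',y')$ determine the \emph{pair vector}
\[
\vv=yy'\bigl(K_1(\vx,\vx'),\ldots,K_p(\vx,\vx')\bigr),\qquad\norm{\vv}_2\leq\norm{\vk}_2 .
\]
Let $V$ be the pair vector of two independent draws from $\D$. The training set consists of $n$ independent draws, with $n$ even as in \cite{kar}, and $\vv_{ij}$ is the pair vector of its $i$th and $j$th points. The loss, the risk and the empirical risk are
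\[
\ell(\vmu,\vv)=[1-\ip{\vmu}{\vv}]_+,\qquad
\RR(\vmu)=\E\,\ell(\vmu,V),\qquad
\hat\RR(\vmu)=\frac{2}{n(n-1)}\sum_{i<j}\ell(\vmu,\vv_{ij}).
\]
For $\lambda>0$, the learned combination $\hat\vmu$ is the solution of
\begin{equation}\label{eq:opt}
\min_{\vmu\geq0}\ \frac\lambda2\norm{\vmu}_2^2+\hat\RR(\vmu).
\end{equation}

Small risk yields a good kernel, by the following argument of \cite[Lemma 3.2]{two-stage}. Let $\vmu\geq0$, let $\Phi$ be the feature map of $K_\vmu$, and put $\vu=\E[y\Phi(\vx)]$. Then $\norm{\vu}^2=\E\ip{\vmu}{V}\leq\ip{\vmu}{\vk}$, and Jensen's inequality gives $\E[1-y\ip{\vu}{\Phi(\vx)}]_+\leq\RR(\vmu)$. Taking $\vw=\gamma\vu$ shows that
\begin{equation}\label{eq:good}
K_\vmu\text{ is }(\RR(\vmu),\gamma)\text{-kernel good whenever }\gamma^2\ip{\vmu}{\vk}\leq1 .
\end{equation}

\section{Guarantees for the Learned Combination}
We follow the division of \cite{kar} into two steps.
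\begin{enumerate}
\item We bound $\RR(\hat\vmu)-\hat\RR(\hat\vmu)$. This is the main theorem, and the new argument is here.
\item We bound the deviation in the other direction and compare $\hat\vmu$ with a fixed combination.
\end{enumerate}

\subsection{Step 1}
Comparing $\hat\vmu$ with $\vzero$ in \eqref{eq:opt} gives
\begin{equation}\label{eq:radius}
\frac\lambda2\norm{\hat\vmu}_2^2\leq1-\hat\RR(\hat\vmu)\leq\min\{1,\ \norm{\hat\vmu}_2\norm{\vk}_2\}.
\end{equation}
In particular $\norm{\hat\vmu}_2\leq r_\lambda:=\sqrt{2/\lambda}$. So it suffices to bound, for a fixed radius $r$,
\[
g=\sup_{\vmu\in\B_2(r)}\bigl\{\RR(\vmu)-\hat\RR(\vmu)\bigr\},\qquad\B_2(r)=\{\vmu\in\R^p:\norm{\vmu}_2\leq r\}.
\]

We begin with the two reductions taken from \cite{kar}. McDiarmid's inequality \cite{mcdiarmid} concerns a function of $n$ independent variables that moves by at most $c$ when one variable is changed. It says that, with probability at least $1-\delta$, the function exceeds its mean by at most $c\sqrt{(n/2)\log(1/\delta)}$. On $\B_2(r)$ the loss takes values in an interval of length
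\[
M_r=\min\{1+r\norm{\vk}_2,\ 2r\norm{\vk}_2\},
\]
and each training point occurs in a fraction $2/n$ of the pairs. Hence $c=2M_r/n$ works for $g$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:mcd}
g\leq\E g+M_r\sqrt{\frac{2\log(1/\delta)}{n}} .
\end{equation}

Next, any splitting of the training set into $m=n/2$ disjoint pairs produces independent copies $V_1,\ldots,V_m$ of $V$. Put
\[
G(\vmu)=\RR(\vmu)-\frac1m\sum_{i=1}^m\ell(\vmu,V_i),\qquad\Delta=\frac1m\sum_{i=1}^mV_i-\E V .
\]
As Hoeffding \cite{hoeffding} observed, the average of $G$ over all splittings is $\RR-\hat\RR$, because every pair occurs equally often. The supremum of an average is at most the average of the suprema, so
\begin{equation}\label{eq:pair}
\E g\leq\E\sup_{\vmu\in\B_2(r)}G(\vmu).
\end{equation}

We now control $G$ directly by $\Delta$, the error of a sample mean.

\begin{lem}\label{lem:max}
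Let $\W\subset\R^p$ be finite and nonempty, let $t>0$, and let $A$ be the event that $G(\vmu)>t$ for some $\vmu\in\W$. Then
\[
t\,\P(A)\leq\E\Bigl[\mathbf 1_A\max_{\vmu\in\W}\ip{\vmu}{\Delta}\Bigr].
\]
\end{lem}

\begin{proof}
Define the \emph{surplus} $h(\vmu,\vv)=[\ip{\vmu}{\vv}-1]_+$ and its mean $H(\vmu)=\E\,h(\vmu,V)$. Since $\ell(\vmu,\vv)=1-\ip{\vmu}{\vv}+h(\vmu,\vv)$, we have
\begin{equation}\label{eq:split}
G(\vmu)=\ip{\vmu}{\Delta}+H(\vmu)-\frac1m\sum_{i=1}^mh(\vmu,V_i).
\end{equation}
Fix a list of $\W$ in order of non-increasing $H$. Call $\vmu\in\W$ \emph{$k$-bad} if
\[
\sum_{i=1}^k\ell(\vmu,V_i)<m\,(\RR(\vmu)-t).
\]
Thus $A$ is the event that some vector is $m$-bad. Let $\va$ be the first $m$-bad vector in the list and $\vb$ the first $(m-1)$-bad vector. If either does not exist, set it to $\vzero$, at which $h$, $H$ and $G$ all vanish.

Losses are nonnegative, so every $m$-bad vector is $(m-1)$-bad. The order of the list therefore gives $H(\va)\leq H(\vb)$. If $h(\vb,V_m)>0$, then $\vb\neq\vzero$ and $\ell(\vb,V_m)=0$, so $\vb$ is also $m$-bad and $\va=\vb$. Hence $h(\vb,V_m)\leq h(\va,V_m)$ in all cases. As $\vb$ is independent of $V_m$ and $\va$ is a symmetric function of $V_1,\ldots,V_m$,
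\begin{equation}\label{eq:loo}
\E H(\va)\leq\E H(\vb)=\E\,h(\vb,V_m)\leq\E\,h(\va,V_m)=\E\,\frac1m\sum_{i=1}^mh(\va,V_i).
\end{equation}
By \eqref{eq:split}, this says that $\E\,G(\va)\leq\E\ip{\va}{\Delta}$. On $A$ we have $\va\in\W$ and $G(\va)>t$, while off $A$ we have $\va=\vzero$. The claim follows.
\end{proof}

Take a finite $\W\subset\B_2(r)$ and put $\sigma=r\norm{\vk}_2/\sqrt m$. Independence gives $\E\norm{\Delta}_2^2\leq\norm{\vk}_2^2/m$. By the lemma and Cauchy--Schwarz, $t\,\P(A)\leq\sigma\sqrt{\P(A)}$, that is, $\P(A)\leq\sigma^2/t^2$. Therefore
\[
\E\max_{\vmu\in\W}G(\vmu)\leq\int_0^\infty\min\{1,\sigma^2/t^2\}\,dt=2\sigma .
\]
Since $G$ is bounded and continuous on $\B_2(r)$, letting $\W$ increase to a dense subset extends this to the whole ball. With \eqref{eq:mcd} and \eqref{eq:pair}, we conclude that with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
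\sup_{\vmu\in\B_2(r)}\bigl\{\RR(\vmu)-\hat\RR(\vmu)\bigr\}\leq2r\norm{\vk}_2\sqrt{\frac2n}+M_r\sqrt{\frac{2\log(1/\delta)}{n}} .
\end{equation}
Setting $r=r_\lambda$ proves the main theorem.

\begin{thm}[{\cite[Theorem 4]{kar}}]\label{thm:main}
Let $\lambda>0$ and $0<\delta<1$. With probability at least $1-\delta$, the solution $\hat\vmu$ of \eqref{eq:opt} obeys
\[
\RR(\hat\vmu)\leq\hat\RR(\hat\vmu)+4\norm{\vk}_2\sqrt{\frac1{\lambda n}}+\left(1+\norm{\vk}_2\sqrt{\frac2\lambda}\right)\sqrt{\frac{2\log(1/\delta)}{n}} .
\]
\end{thm}

In \cite{kar} the two error terms are then bounded by $6\norm{\vk}_2\sqrt{\log(1/\delta)/(\lambda n)}$. That numerical step tacitly restricts $\lambda$ and $\delta$, and wherever it is valid it applies here unchanged. Using $M_r\leq2r\norm{\vk}_2$ in \eqref{eq:uniform}, we also get this shorter bound for every $\lambda>0$ once $\delta\leq e^{-4}$.\footnote{Some restriction on $\delta$ is necessary. Let $\vx$ be uniform on $\{1,2,3\}$ with label $+1$, let $K_j(\vx,\vx')=\mathbf 1[\vx\neq j]\,\mathbf 1[\vx'\neq j]$ for $j=1,2,3$, and let $n=\lambda=2$. Then $\hat\vmu=\vv_{12}/2$ and $\RR(\hat\vmu)-\hat\RR(\hat\vmu)\geq5/18$ for every sample, whereas the shorter bound tends to $0$ as $\delta\to1$.}

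The second bound in \eqref{eq:radius} gives $\ip{\hat\vmu}{\vk}\leq2\norm{\vk}_2^2/\lambda$. So by \eqref{eq:good},
\begin{equation}\label{eq:margin}
K_{\hat\vmu}\text{ is }\left(\RR(\hat\vmu),\ \frac1{\norm{\vk}_2}\sqrt{\frac\lambda2}\right)\text{-kernel good},
\end{equation}
which turns Theorem~\ref{thm:main} into the kernel goodness guarantee of \cite{kar}.

\subsection{Step 2}
The same argument handles the opposite deviation.

\begin{thm}[{\cite[Theorem 5]{kar}}]\label{thm:reverse}
Let $r>0$ and $0<\delta<1$. With probability at least $1-\delta$, the bound \eqref{eq:uniform} holds with $\RR$ and $\hat\RR$ interchanged.
\end{thm}

\begin{proof}
It suffices to prove Lemma~\ref{lem:max} with $-G$ and $-\Delta$ in place of $G$ and $\Delta$. Call $\vmu$ $k$-bad if $\sum_{i\leq k}\ell(\vmu,V_i)>m(\RR(\vmu)+t)$, and define $\va$ and $\vb$ from the same list as before. Now every $(m-1)$-bad vector is $m$-bad, so $H(\vb)\leq H(\va)$. If $h(\va,V_m)>0$, then $\va$ is also $(m-1)$-bad and $\vb=\va$. Thus both inequalities in \eqref{eq:loo} are reversed, which gives $\E[-G(\va)]\leq\E\ip{\va}{-\Delta}$. The rest is unchanged.
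\end{proof}

The oracle inequality is deduced as in \cite{kar}, except that we use the opposite deviation at one vector only.

\begin{thm}[{\cite[Theorem 6]{kar}}]\label{thm:oracle}
Let $\vmu_o\geq0$ be nonzero with $\RR(\vmu_o)\leq\epsilon_o$, let $\epsilon_1>0$ and let $0<\delta<1$. If
\[
\lambda=\frac{2\epsilon_1}{3\norm{\vmu_o}_2^2}\qquad\text{and}\qquad
n\geq\frac{18(4+\sqrt{\epsilon_1})^2}{\epsilon_1^3}\norm{\vmu_o}_2^2\norm{\vk}_2^2\log\frac2\delta ,
\]
then with probability at least $1-\delta$ the kernel $K_{\hat\vmu}$ is $\left(\epsilon_o+\epsilon_1,\ \frac{1}{\norm{\vk}_2\norm{\vmu_o}_2}\sqrt{\frac{\epsilon_1}{3}}\right)$-kernel good.
\end{thm}

\begin{proof}
Put $L=\log(2/\delta)$ and $\eta=2\norm{\vmu_o}_2\norm{\vk}_2\sqrt{2L/n}$. McDiarmid's inequality, applied to $\hat\RR(\vmu_o)$ as in \eqref{eq:mcd}, gives $\hat\RR(\vmu_o)\leq\epsilon_o+\eta$ with probability at least $1-\delta/2$.

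We have $r_\lambda=\norm{\vmu_o}_2\sqrt{3/\epsilon_1}$, and $\sqrt3(1+\sqrt L)\leq4\sqrt L$ because $L\geq\log2$. So \eqref{eq:uniform}, with $M_r\leq2r\norm{\vk}_2$, gives $\RR(\hat\vmu)\leq\hat\RR(\hat\vmu)+4\eta/\sqrt{\epsilon_1}$ with probability at least $1-\delta/2$.

Optimality in \eqref{eq:opt} gives $\hat\RR(\hat\vmu)\leq\hat\RR(\vmu_o)+\epsilon_1/3$. When both events occur, the assumption on $n$ yields
\[
\RR(\hat\vmu)\leq\epsilon_o+\frac{\epsilon_1}{3}+\left(1+\frac4{\sqrt{\epsilon_1}}\right)\eta\leq\epsilon_o+\epsilon_1 .
\]
Now apply \eqref{eq:margin}.
\end{proof}

The leading factor in the sample size is at most $427/\epsilon_1^3$ for $\epsilon_1\leq3/4$, and at most $569/\epsilon_1^2$ otherwise. At the same confidence, the proof in \cite{kar} asks for $500/\epsilon_1^3$ and $650/\epsilon_1^2$.

\section{Guarantees for Sparse Combinations}
Lemma~\ref{lem:max} involves no norm, so it also applies when the penalty in \eqref{eq:opt} is $\frac\lambda2\norm{\vmu}_1$. Every minimizer then lies in $\{\vmu\geq0:\norm{\vmu}_1\leq s\}$, where $s=2/\lambda$. For a finite subset $\W$ of this set,
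\[
\max_{\vmu\in\W}\ip{\vmu}{\Delta}\leq Y:=s\max\{0,\Delta_1,\ldots,\Delta_p\}.
\]
Hoeffding's lemma \cite{hoeffding} states that $\E e^{\theta(X-\E X)}\leq e^{\theta^2c^2/2}$ when $|X|\leq c$. With $\sigma=s\norm{\vk}_\infty/\sqrt m$, it gives $\E e^{\theta Y}\leq(p+1)e^{\theta^2\sigma^2/2}$ for $\theta>0$.

If $\P(A)>0$, Lemma~\ref{lem:max} gives $t\leq\E[Y\mid A]$, so $e^{\theta t}\,\P(A)\leq\E e^{\theta Y}$ by Jensen's inequality. Choose $\theta=t/\sigma^2$ and write $q=\sqrt{2\log(p+1)}$. We obtain
\[
\E\max_{\vmu\in\W}G(\vmu)\leq\int_0^\infty\min\bigl\{1,(p+1)e^{-t^2/(2\sigma^2)}\bigr\}\,dt\leq\sigma\left(q+\frac1q\right).
\]
The loss now lies in $[0,1+s\norm{\vk}_\infty]$, and the remaining parts of Step 1 give the following.

\begin{thm}\label{thm:sparse}
Let $\lambda>0$ and $0<\delta<1$. With probability at least $1-\delta$, every minimizer $\hat\vmu$ of $\frac\lambda2\norm{\vmu}_1+\hat\RR(\vmu)$ over $\vmu\geq0$ obeys
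\[
\RR(\hat\vmu)\leq\hat\RR(\hat\vmu)+\frac{2\norm{\vk}_\infty}{\lambda}\left(q+\frac1q\right)\sqrt{\frac2n}+\left(1+\frac{2\norm{\vk}_\infty}{\lambda}\right)\sqrt{\frac{2\log(1/\delta)}{n}} .
\]
\end{thm}

For $p\geq4$ we have $q+1/q\leq2\sqrt{\log p}$, so this gives the first bound of \cite[Theorem 7]{kar}. For $p\leq3$ our constant is larger than the one printed there.

For $\epsilon_1\leq1$, the argument of Step 2 then gives $\RR(\hat\vmu)\leq\epsilon_o+\epsilon_1$ from a sample of size $O\bigl(\norm{\vmu_o}_1^2\norm{\vk}_\infty^2\epsilon_1^{-4}\log(2p/\delta)\bigr)$. We do not claim the smaller sample size stated in \cite[Theorem 9]{kar}. The last line of that proof appears to impose on $n$ a condition that is needed for $\sqrt n$.

\section{Discussion on the Nature of the Proof}
The closest earlier proofs are Kar's and the one by Cao, Guo and Ying \cite{cao} for metric learning. Both use the pairing step in the form given in \cite[Lemma A.1]{u-stat}. They also introduce a ghost sample, insert random signs, remove the loss by the contraction inequality \cite[Theorem 4.12]{talagrand}, and estimate a Rademacher average. For the last step \cite{kar} cites the strong convexity bound of \cite{rad-bounds}.

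The shortest version of that route known to us replaces \cite{rad-bounds} by Cauchy--Schwarz and proves contraction one coordinate at a time, as in \cite{meir}. See \cite[Theorems 9.7 and 9.8]{bss} for a recent account with independent samples. That version still needs symmetrization and contraction, and so does the online analysis in \cite{online}. Our proof needs neither: it introduces no auxiliary random variables and has no induction.

Algorithmic stability is the other established route. See \cite{lei} for pairwise losses, and \cite{logfree} for a bound without the $\log n$ factor for pointwise losses. These results rest on more delicate moment inequalities. They also carry an additive stability term, here of order $\norm{\vk}_2^2/(\lambda n)$, so they do not give Theorem~\ref{thm:main} for all $\lambda$.

Two classical ideas lie behind Lemma~\ref{lem:max}. Its form, and the selection of the first index at which a threshold is crossed, come from the maximal inequalities of Kolmogorov and Doob \cite{doob}. The observation that a sample with surplus margin leaves a solution unchanged is the basis of the leave-one-out bound for support vector machines \cite{vapnik}, and the sampling lemma of \cite{sampling} uses exchangeability in a similar way. What we add is to apply this observation to the first bad vector, with the vectors listed by mean surplus. That order makes the nonlinear part of \eqref{eq:split} nonpositive in expectation, so it can be dropped. We are not aware of an earlier appearance of this argument.

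The proof uses the shape of the hinge loss, which differs from an affine function by a nonnegative term that vanishes wherever the loss is positive. Contraction covers every Lipschitz loss, but two-stage kernel learning does not need that generality.

\end{document}
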